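\documentclass[10pt]{article}
\usepackage{times}
\usepackage{amsmath,amsfonts,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tn}[1]{[\![#1]\!]}
\begin{document}
\title{Resonance-free multiple time-stepping for the\\ Hybrid Monte Carlo method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct splitting integrators for Hybrid Monte Carlo sampling from a density $\propto\exp(-W-U)$ in $\R^d$, where the force $\nabla W$ is stiff and cheap and the force $\nabla U$ is soft and expensive. We assume that $U$ has a bounded Hessian and summable third derivatives, and that $|\nabla U|^2$ has mean $\mathcal{O}(d)$. The smooth potential $W$ may be arbitrarily stiff and nonlinear; the fast motion is assumed to be computed exactly and its cost is not counted. We prove that $\mathcal{O}(d^{1/4}\log^{5/2}d)$ evaluations of $\nabla U$ per trajectory of fixed length keep the stationary acceptance rate close to one, with constants independent of $W$. For strongly log-concave targets, the chain converges from a warm start with a number of evaluations that also grows as $d^{1/4}$, up to logarithms, and is polylogarithmic in the accuracy. By contrast, standard impulse splittings need order $d$ evaluations on some Gaussian targets, for any deterministic or random coefficients chosen independently of the fast frequencies.
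\end{abstract}\bigskip

\noindent AMS numbers: 65P10, 65C05, 60J22

\noindent Keywords: Hybrid Monte Carlo method, multiple time-stepping, impulse method, resonance, splitting integrator, energy error, acceptance probability, composite log-concave sampling

\section{Introduction}

This paper constructs integrators for the Hybrid Monte Carlo (HMC) method in which the number of evaluations of an expensive force does not depend on the stiffness of the remaining forces. HMC obtains its proposals from numerical trajectories of a Hamiltonian system and accepts them with a probability determined by the energy error \cite{acta}. For the Verlet integrator and smooth targets with $d$ independent, identically distributed components, a fixed acceptance rate costs a multiple of $d^{1/4}$ force evaluations per trajectory \cite{tuning}. The multiple grows with the highest frequency $\omega$ in the problem.

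Blanes, Casas and Sanz-Serna \cite{bcs} asked how far Verlet may be improved within HMC. They obtained substantial gains by tuning splitting coefficients on Gaussian targets at step-lengths that are not small. They also pointed out a barrier: a stable splitting cannot advance more than $2/\omega$ units of time per force evaluation. In their molecular example, as in many applications, $\omega$ is set by cheap bond forces that coexist with much softer ones. Ideally the barrier would bind only the cheap part of the force.

That is the purpose of the impulse, or multiple time-step, method \cite{sexton}, \cite{respa}. It alternates the motion under a fast potential $W$ with kicks from a slow potential $U$. Unfortunately the kicks resonate with the fast motion \cite{dangers}, \cite{ma}. When $W$ is quadratic, the remedies include mollified impulses \cite{molly} and preconditioning \cite{split}. Isokinetic thermostats \cite{sinr} suppress resonances in molecular dynamics, but they do not remove the discretization bias. We know of no earlier HMC integrator for which the $d^{1/4}$ scaling has been established uniformly over nonlinear fast forces.

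Our approach is to change the point where the slow force acts. We attach to the particle a string of auxiliary beads, logarithmic in number, and evaluate and apply the slow force at its free end. A constant force is transmitted to the particle unchanged. On the other hand, within one time-step the free end is almost unaffected by the motion of the particle, however irregular this may be. The accept/reject mechanism keeps the target exactly invariant. If $U$ has a bounded Hessian and summable third derivatives, $\E|\nabla U|^2=\mathcal{O}(d)$, and the fast motion is computed exactly, we prove the following.
\begin{itemize}
\item At stationarity, the rejection probability for a trajectory of fixed length with step-length $h$ is $\mathcal{O}(h^2\sqrt d)$, up to logarithms and uniformly in $W$ (Theorem~\ref{th:energy}). No convexity, independence of components or separation of frequencies is assumed.
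\item If in addition $\nabla^2(W+U)\geq\kappa^{-1}I$, then $\kappa^{3/4}d^{1/4}$ evaluations of $\nabla U$ suffice to sample from a warm start, up to factors that are polylogarithmic in all parameters, the accuracy included (Theorem~\ref{th:mixing}).
\end{itemize}
No choice of coefficients in the standard impulse format, made without knowledge of the fast frequencies, achieves this: order $d$ kicks are necessary (Proposition~\ref{prop:nogo}).

The closest convergence results are of two kinds. The $d^{1/4}$ warm-start bound of Chen, Gatmiry and Jiang \cite{chen} requires bounds on the derivatives of the whole potential. The composite sampler of Lee, Shen and Tian \cite{lst} needs no such bounds for the convex term $W$, which it handles through a sampling oracle, but it uses order $d$ gradients of $U$; related proximal samplers attain $d^{1/2}$ \cite{fyc}. The last two papers do not need our hypothesis on third derivatives.

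Several of our ingredients are known. The filtering property of a loaded string is classical \cite{brillouin}. A single auxiliary variable joined by a spring appears in split Gibbs and proximal samplers \cite{vono}, \cite{lst}. Kicks at Gauss nodes come from the integration of perturbed systems \cite{mclachlan}, \cite{laskar}. Comparisons of the law of a numerical trajectory with the equilibrium law are used in \cite{chen} and \cite{ober}. The test functions of Section~\ref{s:mixing} are modelled on those used for exact dynamics in \cite{cao} and \cite{luwang}.

Section~\ref{s:hmc} fixes the setting and Section~\ref{s:model} studies the impulse method on a Gaussian model problem. Section~\ref{s:new} presents the new integrators, whose energy error is analyzed in Section~\ref{s:error}. Section~\ref{s:mixing} deals with the convergence of the Markov chain and Section~\ref{s:concl} concludes.

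\section{The hybrid Monte Carlo method with two forces}
\label{s:hmc}

The target is a probability density in $\R^d$,
$$
\pi(q)\propto\exp(-V(q)),\qquad V=W+U,
$$
where $W$ and $U$ are $C^\infty$ and $V$ is bounded below. Our only quantitative hypothesis concerns the slow potential:
\begin{equation}\label{eq:A}
\|\nabla^2U(q)\|\leq1,\qquad \max_i\sum_{j,k}|\partial_i\partial_j\partial_kU(q)|\leq1,\qquad q\in\R^d.
\end{equation}
Here $\|\cdot\|$ is the operator norm. Other finite bounds are reduced to these by changing the units of length and time. For instance, $U$ may be a sum of local terms with bounded second and third derivatives, where each term involves a bounded number of coordinates and each coordinate enters a bounded number of terms.

We write $|\cdot|$ for the Euclidean (or Frobenius) norm and $|\cdot|_4\leq|\cdot|$ for the $\ell^4$ norm. H\"older's inequality with exponents $2,4,4$ and weights $|\partial_i\partial_j\partial_kU|$ gives
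\begin{equation}\label{eq:l4}
\big|\big(\nabla^2U(y)-\nabla^2U(y')\big)v\big|\leq|y-y'|_4\,|v|_4.
\end{equation}
The size of the slow force is measured by
$$
r(q)=\sqrt d+|\nabla U(q)|,\qquad R_\lambda=\big(\E_\pi\, r^\lambda\big)^{1/\lambda}.
$$
Thus $R_2=\mathcal{O}(\sqrt d)$ when the slow force per coordinate is of order one. Throughout, $C$ and $c$ denote positive absolute constants, $\|\cdot\|_\lambda$ is the $L^\lambda$ norm of a random variable, and $a\wedge b=\min(a,b)$.

We use HMC in the following standard form \cite{acta}. Let $z$ consist of $q$ and some auxiliary variables, and let $\Pi\propto\exp(-\cH(z))$ have $q$-marginal $\pi$. Given $q$, draw the auxiliary variables from their conditional law, compute $z^*=\Psi(z)$, and accept $q^*$ with probability
$$
1\wedge e^{-\Delta},\qquad\Delta=\cH(z^*)-\cH(z).
$$
Let $S$ change the sign of all momenta. If $S\circ\Psi$ is a volume-preserving involution, the resulting chain is reversible with respect to $\pi$. We call one application of $\Psi$ a {\em leg}.

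\section{The impulse method: a model problem}
\label{s:model}

In the usual setting $z=(q,p)$ and $\cH=|p|^2/2+V(q)$. An {\em impulse leg with $J$ kicks} is a composition of exact flows of $|p|^2/2+W(q)$, over arbitrary real times, and at most $J$ kicks $p\mapsto p-b\nabla U(q)$ with arbitrary real weights $b$. This covers splittings of every order and every number of stages. It does not cover mollified kicks.

Following \cite{bcs}, we test such legs on Gaussian targets. For even $d$, write $q=(u_1,w_1,\dots,u_{d/2},w_{d/2})$ and set
\begin{equation}\label{eq:model}
U=\frac14\sum_k(u_k+w_k)^2,\qquad W=\frac12\sum_k\omega_k^2w_k^2,\qquad\omega_k\geq1.
\end{equation}
Then (\ref{eq:A}) holds, $\E|\nabla U|^2=d/2$ and $\nabla^2V\geq I/4$. For large $\omega_k$, each $u_k$ is an oscillator with Hamiltonian $p_u^2/2+u^2/4$. Let $v$ be the stationary mean square change of $p_u$ when the drifts and kicks of the leg are applied to that oscillator. The exact flow over time $T$ has $v=2-2\cos(T/\sqrt2)$, so that $v$ is of order one for a leg that follows the slow motion over, say, a quarter of its period.

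\begin{proposition}\label{prop:nogo}
Consider an impulse leg with $J$ kicks. Its coefficients may be random, but they do not depend on the state or on the $\omega_k$. Then, for the targets (\ref{eq:model}) at stationarity,
$$
\inf_{\omega_1,\dots,\omega_{d/2}}\E\big(1\wedge e^{-\Delta}\big)\leq\E\exp\Big(-\frac{(v\wedge1)\,d}{22\,J}\Big),
$$
where the last expectation is over the coefficients.
\end{proposition}
{\em Proof.} Fix the coefficients and take the $\omega_k$ independent and uniform in $[\Omega,2\Omega]$. In one block, use the variables $u$, $p_u$ and $\xi=p_w+{\rm i}\omega w$; the fast flow multiplies $\xi$ by $e^{{\rm i}\omega t}$. In these variables, deleting $w$ from $U$ changes the matrices of the leg and of the energy by $\mathcal{O}(1/\Omega)$. The acceptance rate therefore changes by $o(1)$ as $\Omega\to\infty$, uniformly in the frequencies.

After that deletion, in which both momenta still receive the same kick $-bu/2$, the pair $(u,p_u)$ evolves on its own, with an energy error $\Delta_1$ such that $\E e^{-\Delta_1}=1$. Let $t_i$ be the distinct times at which kicks occur and let $\delta_i$ be the total increment of $p_u$ at $t_i$. The final value of $\xi$ has modulus $|\xi+X|$, where $X=\sum_i\delta_ie^{-{\rm i}\omega t_i}$ is a centered Gaussian variable independent of $\xi$. Put $v_\omega=\E|X|^2$. Integration in $\xi$ and the Cauchy--Schwarz inequality show that the energy error of the block satisfies
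$$
\E e^{-\Delta_{\rm block}/2}=\E e^{-\Delta_1/2-|X|^2/8}\leq\big(\E e^{-|X|^2/4}\big)^{1/2}\leq\Big(1+\frac{v_\omega}2\Big)^{-1/4}\leq1-\frac{v_\omega\wedge1}{11}.
$$
The average of $v_\omega$ over $[\Omega,2\Omega]$ tends to $\bar v=\sum_i\E\delta_i^2$. Moreover $v_\omega\leq J\bar v$ and $v\leq J\bar v$. Hence the lower limit of the average of $v_\omega\wedge1$ is at least $\bar v/\max(1,J\bar v)\geq(v\wedge1)/J$. Now use $1\wedge e^{-\Delta}\leq e^{-\Delta/2}$ and multiply over the $d/2$ blocks. Fatou's lemma takes care of random coefficients. $\Box$

\section{Splitting with an auxiliary string}
\label{s:new}

\subsection{The integrator}

Fix a step-length $h>0$ and an integer $n\geq2$, and set
$$
m=\frac1{2n},\qquad\sigma=\sqrt2\,nh,\qquad\eta=\frac{4^n}{(2n-2)!}.
$$
We give the particle $q$ the mass $1/2$ and momentum $p$. We add $n$ beads of mass $m$, with positions $x_j\in\R^d$ and momenta $p_j\in\R^d$, so that the total mass is one. With $x_0=q$, the fast Hamiltonian is
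\begin{equation}\label{eq:K}
K=|p|^2+W(q)+\sum_{j=1}^n\Big(\frac{|p_j|^2}{2m}+\frac m{2h^2}|x_j-x_{j-1}|^2\Big).
\end{equation}
Its flow $\varphi^K_t$ does not involve $U$. It exists for all $t$, because $W$ is bounded below by a quadratic function. The slow force acts on the {\em tip} $y=x_n$ through the kicks
$$
\varphi^U_t:\quad p_n\mapsto p_n-t\,\nabla U(y).
$$
Let $c_1<\dots<c_n$ and $b_1,\dots,b_n>0$ be the nodes and weights of Gauss--Legendre quadrature on $[0,1]$. One time-step is the $n$-stage palindromic splitting
\begin{equation}\label{eq:psi}
\psi_h=\varphi^K_{(1-c_n)h}\circ\varphi^U_{b_nh}\circ\cdots\circ\varphi^K_{(c_2-c_1)h}\circ\varphi^U_{b_1h}\circ\varphi^K_{c_1h}.
\end{equation}

We shall also use the {\em clamped} flow, in which $q$ and $p$ are frozen while the beads obey their equations of motion. Like $\varphi^K_t$, it is reversible and preserves both volume and $K$. For $0\leq s,s'\leq h$, the leg $\Psi_{N,s,s'}$ consists of $N$ time-steps (\ref{eq:psi}), with the particle clamped at the times outside $[s,Nh-s']$. The basic choice is $s=s'=0$, which gives $\psi_h^N$. Other values are only needed in Section~\ref{s:mixing}, where the duration of the motion must have a density.

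\subsection{The algorithm}

In equilibrium under a constant slow force, all springs are stretched by the same amount. Accordingly we take
\begin{equation}\label{eq:H}
\cH=V(q)+|p|^2+\sum_{j=1}^n\Big(\frac{|p_j|^2}{2m}+\frac m{2h^2}\Big|x_j-x_{j-1}+\frac{h^2}m\nabla U(q)\Big|^2\Big).
\end{equation}
The $q$-marginal of $\Pi\propto e^{-\cH}$ is exactly $\pi$. Table~\ref{tab:alg} describes one step of the chain. The map $(z,s,s')\mapsto(S\Psi_{N,s,s'}z,s',s)$ is a volume-preserving involution. The chain is therefore reversible with respect to $\pi$ whenever $(N,s,s')$ is drawn independently of the state from a law symmetric in $s$ and $s'$.

\begin{table}[t]
\hrule\bigskip
Given $q\in\R^d$ and $(N,s,s')$, set $x_0=q$.
\begin{enumerate}
\item Draw independently $p\sim\mathcal{N}(0,I/2)$ and, for $j=1,\dots,n$,
$$
p_j\sim\mathcal{N}(0,mI),\qquad x_j-x_{j-1}\sim\mathcal{N}\big(-(h^2/m)\nabla U(q),\,(h^2/m)I\big).
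$$
\item Compute $z^*=\Psi_{N,s,s'}(z)$ and $\Delta=\cH(z^*)-\cH(z)$.
\item Move to $q^*$ with probability $1\wedge e^{-\Delta}$; otherwise stay at $q$.
\end{enumerate}
\hrule
\caption{\em One step of the Markov chain. It requires at most $nN+2$ evaluations of $\nabla U$ and two of $U$.}
\label{tab:alg}
\end{table}

\begin{theorem}\label{th:energy}
Assume (\ref{eq:A}) and let $n$ be so large that
\begin{equation}\label{eq:n}
\eta\sqrt d\leq h^2.
\end{equation}
Let $q\sim\pi$ in Table~\ref{tab:alg}. Then, for all $N$, $s$, $s'$ and $\lambda\geq1$, and with $T=Nh$,
\begin{equation}\label{eq:main}
\big\|1\wedge|\Delta|\big\|_\lambda\leq C\lambda^{3/2}n^3(1+T)\,h^2R_{2\lambda}.
\end{equation}
In particular, the probability of rejection is at most $Cn^3(1+T)h^2R_2$.
\end{theorem}

The fast potential enters (\ref{eq:main}) only through the moments of the slow force. Condition (\ref{eq:n}) holds with $n=\mathcal{O}(\log(2+d/h))$. Suppose that $d\geq2$ and $\E|\nabla U|^2\leq Ld$. A rejection probability below $\varepsilon$ is then obtained with $n=\mathcal{O}(\log d)$ and $1/h=\mathcal{O}(n^{3/2}d^{1/4})$. This amounts to
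$$
\mathcal{O}\big(d^{1/4}\log^{5/2}d\big)
$$
evaluations of $\nabla U$ per leg, with a constant that depends only on $L$, $T$ and $\varepsilon$.
\medskip

{\em Remark.} With $s=s'=0$, replace each flow $\varphi^K$ in (\ref{eq:psi}) by $k$ Verlet substeps. The method becomes fully explicit and the chain still preserves $\pi$ exactly. As $k\to\infty$, $\Delta$ converges pointwise. By bounded convergence, the estimate for the rejection probability remains true, with $2C$ in place of $C$, for $k$ sufficiently large. The necessary $k$ depends on $W$, but it does not affect the number of evaluations of $\nabla U$.

\section{The energy error}
\label{s:error}

We compare each time-step with a time-step in which the particle is clamped. The latter does not involve $W$, and the string makes the difference almost invisible at the tip. Throughout this section we assume (\ref{eq:A}), (\ref{eq:n}) and
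\begin{equation}\label{eq:small}
n\sigma^2\sqrt d\leq1/4.
\end{equation}
If (\ref{eq:small}) fails, then (\ref{eq:main}) is trivial. Note that $\eta\sqrt d\leq\sigma^2$ and $h/\sqrt m\leq\sigma$.

\subsection{A reference distribution}

We describe the string by the vector $\zeta\in\R^{2nd}$ with components
$$
\zeta_j=\sqrt m\,(x_j-x_{j-1})/h,\qquad\zeta_{n+j}=p_j/\sqrt m,\qquad j=1,\dots,n.
$$
The sum in (\ref{eq:K}) is $|\zeta|^2/2$. The vectors $x_j-q$ and $h\dot y$ are linear functions of $\zeta$ with operator norm at most $\sigma$. Between kicks, the clamped flow is linear in $\zeta$, with a skew-symmetric generator of norm at most $2/h$.

Under $\Pi$, the law of $\zeta$ given $q$ is the Gaussian $\gamma_q\propto\exp(-|\zeta|^2/2-\nabla U(q)\cdot y)$. For the analysis we prefer
$$
\mu_q\propto\exp\big(-|\zeta|^2/2-U(y)\big).
$$
We write $\E_q$ and $\|\cdot\|_{q,\lambda}$ for expectations and norms under $\mu_q$. Let $\tilde\Pi$ be obtained from $\Pi$ by replacing $\gamma_q$ by $\mu_q$, without changing the law of $(q,p)$. Then $\tilde\Pi\propto e^{-\tilde\cH}$, with the same normalizing constant as $\Pi$, where
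$$
\tilde\cH=K+U(y)+a(q),\qquad a(q)=U(q)+\log\frac{\int e^{-|\zeta|^2/2-U(y)}\,d\zeta}{\int e^{-|\zeta|^2/2}\,d\zeta}.
$$
In particular,
\begin{equation}\label{eq:G}
G:=\cH-\tilde\cH=\log\frac{d\mu_q}{d\gamma_q},\qquad\nabla a(q)=\nabla U(q)-\E_q\nabla U(y).
\end{equation}

We need two standard inequalities. Let $\mu\propto e^{-\Phi}$ be a probability measure with $\nabla^2\Phi\geq\alpha I$, $\alpha>0$. Then
\begin{eqnarray}
\int\phi\,e^\phi\,d\mu&\leq&\frac1{2\alpha}\int|\nabla\phi|^2e^\phi\,d\mu\qquad\mbox{if }\int e^\phi d\mu=1,\label{eq:LS}\\
\|\phi-\E_\mu\phi\|_\lambda&\leq&C\sqrt{\lambda/\alpha}\;\|\nabla\phi\|_\lambda\qquad\mbox{if }\lambda\geq2.\label{eq:mom}
\end{eqnarray}
The first is the Bakry--\'Emery logarithmic Sobolev inequality \cite{bgl} and the second follows from it \cite{aida}. Both apply to $\gamma_q$ and $\mu_q$ with $\alpha=1/2$. Below, bounds for $1\leq\lambda<2$ are deduced from those for $\lambda=2$.

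Set $Z=|\nabla U(q)|+\sigma|\zeta|$, $\bar\zeta=\E_q\zeta$ and $\bar F=\E_q\nabla U(y)$. Integration by parts gives
\begin{equation}\label{eq:mean}
\bar\zeta_j=-(h/\sqrt m)\bar F,\qquad\bar\zeta_{n+j}=0,\qquad j=1,\dots,n.
\end{equation}
Hence $|\bar\zeta|=\sigma|\bar F|\leq\sigma\E_qZ$. By (\ref{eq:mom}), applied to each coordinate, $\|\zeta-\bar\zeta\|_{q,\lambda}\leq C\sqrt{\lambda nd}$. Since $\sigma\sqrt n\leq1/2$, it follows that $\E_qZ\leq Cr(q)+\sigma^2\E_qZ$, and therefore
\begin{equation}\label{eq:Z}
|\bar\zeta|\leq C\sigma r(q),\qquad\|Z\|_{q,\lambda}\leq C\sqrt\lambda\,r(q).
\end{equation}

\subsection{The clamped string}

For $0\leq t\leq h$, let $\cC_t$ be the evolution from time $0$ to time $t$, kicks included, with the particle clamped. For continuous, piecewise smooth functions on $[0,h]$, or on a subinterval, we use the norm
$$
\tn f=\sup_t\big(|f(t)|+h|\dot f(t)|\big).
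$$
It satisfies $\tn{f\cdot g}\leq\tn f\tn g$. Its analogue based on $|\cdot|_4$ is denoted by $\tn f_4$.

The kicks change $\zeta$ by a total amount at most $\sigma F^*$, where $F^*=\sup_t|\nabla U(y(t))|$. Thus $F^*\leq Z+\sigma^2F^*$, with $Z$ evaluated at time $0$, and
\begin{equation}\label{eq:apriori}
\sup_t|\nabla U(y(t))|\leq2Z,\qquad\sup_t h|\dot y(t)|\leq2Z.
\end{equation}
Moreover $\cC_t$ has Lipschitz constant at most $e^{\sigma^2}\leq2$ with respect to $\zeta$.

\begin{proposition}\label{prop:decomp}
Start the clamped string from $\zeta\sim\mu_q$. Let $u(t)$ be the value that $y(t)-q$ would have with initial condition $\zeta-\bar\zeta$ and no kicks. With $B=\nabla^2U(q)$, define $w$ and $e$ by
$$
y(t)=q+u(t)+w(t),\qquad\nabla U(y(t))=\nabla U(q)+Bu(t)+e(t).
$$
Then, for $\lambda\geq1$,
$$
\big\|\tn w\big\|_{q,\lambda}\leq C\sqrt\lambda\,\sigma^2r(q),\qquad
\big\|\tn e\big\|_{q,\lambda}\leq C\lambda\,\sigma^2r(q),\qquad
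|\nabla a(q)|\leq C\sigma^2r(q).
$$
\end{proposition}
{\em Proof.} The function $w$ is the response to $\bar\zeta$ and to the kicks, so that $\tn w\leq2\sigma(|\bar\zeta|+2\sigma Z)$. The first bound follows from (\ref{eq:Z}).

Each coordinate of $u(t)$, $h\dot u(t)$ and $h^2\ddot u(t)$ is a centered, $4\sigma$-Lipschitz function of $\zeta$. By (\ref{eq:mom}), the $\ell^4$ norms of these vectors have $L^\lambda$ norms at most $C\sqrt\lambda\,\sigma d^{1/4}$. Integration in $t$ gives the same bound for $\tn u_4$. Now
\begin{eqnarray*}
e&=&Bw+\int_0^1\big(\nabla^2U(q+\tau(u+w))-B\big)(u+w)\,d\tau,\\
\dot e&=&\nabla^2U(y)\dot w+\big(\nabla^2U(y)-B\big)\dot u.
\end{eqnarray*}
We apply (\ref{eq:l4}) to the matrices acting on $u$, $\dot u$, and the first bound in (\ref{eq:A}) to those acting on $w$, $\dot w$. The result is
$$
\tn e\leq C\big(\tn w+(\tn u_4+\tn w)\tn u_4\big).
$$
H\"older's inequality and $\sigma d^{1/4}\leq1$ yield the second bound. Finally, $\nabla a=-\E_qe(0)$ by (\ref{eq:G}). $\Box$
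\medskip

The decomposition of $y$ applies equally to the other beads. It gives
\begin{equation}\label{eq:beads}
\|x_j(t)-q\|_{q,\lambda}\leq C\sqrt\lambda\,\sigma r(q),\qquad j=1,\dots,n.
\end{equation}
We next estimate the energy error $\Delta_c=\tilde\cH\circ\cC_h-\tilde\cH$ of a clamped time-step.

\begin{proposition}\label{prop:clamped}
For $\lambda\geq1$,
$$
\big\|1\wedge|\Delta_c|\big\|_{q,\lambda}\leq C\lambda^{3/2}\sigma^3r(q).
$$
Furthermore, $\|1\wedge|G|\|_\lambda\leq C\lambda\sigma^2r(q)$ under both $\mu_q$ and $\gamma_q$.
\end{proposition}
{\em Proof.} Define
$$
Q[f]=f(h)-f(0)-h\sum_ib_i\dot f(c_ih),
$$
where $\dot f$ at a node means the average of the two one-sided derivatives. Then $|Q[f]|\leq2\tn f$. If $f$ is smooth, the exactness of the Gauss rule and a Taylor expansion of $\dot f$ at $h/2$ give
\begin{equation}\label{eq:gauss}
|Q[f]|\leq2h\,\frac{(h/2)^{2n}}{(2n)!}\,\sup|f^{(2n+1)}|.
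\end{equation}
The value of $K$ is constant between kicks, and the $i$-th kick changes it by $-b_ih\nabla U(y)\cdot\dot y$, with the same convention for $\dot y$. Therefore $\Delta_c=Q[U(y)]$. The derivative of $\Delta_c$ in a unit direction $\delta\zeta$ is $Q[\nabla U(y)\cdot\delta y]$, where $\delta y(t)$ is the variation of the tip.

Write $\delta y=\delta y^0+\delta y^1$, where $\delta y^0$ is the variation in the absence of kicks. We have $\tn{\delta y^0}\leq2\sigma$. Since $|\delta y|\leq2\sigma$, the kicks change the variation of $\zeta$ by at most $2\sigma^2$, and so $\tn{\delta y^1}\leq4\sigma^3$. The derivative of $\Delta_c$ is then
$$
Q[\nabla U(y)\cdot\delta y^1]+Q[e\cdot\delta y^0]+Q[(\nabla U(q)+Bu)\cdot\delta y^0].
$$
By (\ref{eq:apriori}), the first term has modulus at most $C\sigma^3Z$. The second is bounded by $4\sigma\tn e$. The function in the third term is smooth, and its $k$-th derivative is bounded by $(4/h)^k\sigma(Z+\sigma|\bar\zeta|)$. By (\ref{eq:gauss}), that term is at most $8\eta\sigma(Z+\sigma|\bar\zeta|)$. None of these bounds depends on the direction. Since $\eta\leq\sigma^2$, we obtain
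\begin{equation}\label{eq:grad}
\|\nabla_\zeta\Delta_c\|_{q,\lambda}\leq C\lambda\sigma^3r(q).
\end{equation}

Together with (\ref{eq:mom}), this controls $\Delta_c-\E_q\Delta_c$. For the mean we use reversibility. The map $\iota=S\circ\cC_h$ is a volume-preserving involution of the $\zeta$-space. It satisfies $\Delta_c\circ\iota=-\Delta_c$ and sends $\mu_q$ to $e^{-\Delta_c}\mu_q$. As $\iota$ is $2$-Lipschitz, $|\nabla_\zeta\Delta_c|\circ\iota\leq2|\nabla_\zeta\Delta_c|$. Hence, by (\ref{eq:LS}),
$$
0\leq\E_q\Delta_c=\E_q\big(-\Delta_ce^{-\Delta_c}\big)\leq\E_q\big(|\nabla_\zeta\Delta_c|^2e^{-\Delta_c}\big)\leq4\,\E_q|\nabla_\zeta\Delta_c|^2\leq C(\sigma^3r(q))^2.
$$
Because $1\wedge x^2\leq x$ for $x\geq0$, the first assertion follows.

For the second, note that $|\nabla_\zeta G|\leq\sigma|\nabla U(y)-\nabla U(q)|\leq\sigma|y-q|$. This has $L^\lambda$ norm at most $C\sqrt\lambda\,\sigma^2r(q)$, by (\ref{eq:beads}) under $\mu_q$ and by direct computation under $\gamma_q$. The two means of $G$ are, up to sign, the two relative entropies between these measures. By (\ref{eq:LS}) they are at most $C(\sigma^2r(q))^2$ in modulus. We conclude as before. $\Box$

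\subsection{Screening of the fast motion}

We now release the particle. Between kicks the beads satisfy
$$
\ddot x=-h^{-2}\big(Ax-(q,0,\dots,0)\big),
$$
where $A$ is the symmetric tridiagonal $n\times n$ matrix with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Note that $0<A\leq4I$. The response to a unit jump in velocity is
$$
\Gamma(t)=hA^{-1/2}\sin(A^{1/2}t/h)=\sum_{k\geq0}\frac{(-A)^k\,t^{2k+1}}{h^{2k}(2k+1)!}.
$$
The $(n,1)$ entry of $A^k$ vanishes for $k<n-1$. Also $\sum_{k\geq n-1}4^k/(2k)!\leq4^{n-1}\cosh(2)/(2n-2)!\leq\eta$. Consequently, for $|t|\leq h$,
\begin{equation}\label{eq:Gamma}
|\Gamma_{n1}|=|\Gamma_{1n}|\leq h\eta,\qquad|\dot\Gamma_{n1}|\leq\eta,\qquad|\Gamma_{nn}|\leq h,\qquad|\dot\Gamma_{nn}|\leq1.
\end{equation}

\begin{proposition}\label{prop:screen}
Let $z_t$, $0\leq t\leq h$, be the numerical trajectory during one time-step of a leg. Set $\ell(t)=\int_0^t|\dot q|$ and $\hat z_t=\cC_t^{-1}z_t$. Then
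$$
|\tilde\cH(\hat z_t)-\tilde\cH(z_0)|\leq\int_0^t|\nabla a(q)\cdot\dot q|\,d\tau+C\eta\ell(t)\big(Z(z_0)+\eta\ell(t)\big).
$$
\end{proposition}
{\em Proof.} Consider two strings on $[0,t]$, each receiving the kicks evaluated at its own tip. Suppose that their points of attachment stay within a distance $\ell$ of each other, and that the positions and momenta of their beads coincide at one end of the time interval. By Duhamel's formula and (\ref{eq:Gamma}), their tips $y$, $y'$ satisfy
$$
\max\big(\sup|y-y'|,\ \sup h|\dot y-\dot y'|\big)\leq\eta\ell+(h^2/m)\sup|y-y'|.
$$
Since $h^2/m\leq1/4$, this gives $\tn{y-y'}\leq3\eta\ell$.

First compare the actual string with the clamped string that starts from $z_0$. By (\ref{eq:apriori}), the actual tip satisfies
$$
|\nabla U(y)|+h|\dot y|\leq C\big(Z(z_0)+\eta\ell(t)\big)\qquad\mbox{on }[0,t].
$$
Next compare it with the clamped string that starts from $\hat z_t$ and ends at $z_t$. For either motion, the increment of $K+U(y)$ over $[0,t]$ is
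$$
U(y(t))-U(y(0))-h\sum_{c_ih\leq t}b_i\,\nabla U(y(c_ih))\cdot\dot y(c_ih),
$$
an expression that involves only the tip. The two increments therefore differ by at most $C\eta\ell(t)(Z(z_0)+\eta\ell(t))$. As the final states agree, the same bound holds for the difference between the values of $K+U(y)$ at $\hat z_t$ and at $z_0$. It remains to add $a(q(t))-a(q(0))$. $\Box$

\subsection{Proof of Theorem~\ref{th:energy}}

Let $z_t$, $0\leq t\leq T$, be the leg that starts from $z_0\sim\Pi$. For $kh\leq t<(k+1)h$, put $\hat z_t=\cC_{t-kh}^{-1}z_t$. The states $\hat z_t$ and $z_t$ have the same $q$ and $p$, and they coincide when $t$ is a multiple of $h$. At $t=kh$, $k\geq1$, the function $\tilde\cH(\hat z_t)$ jumps by $\Delta_c(\hat z_{kh-})$.

Let $\ell_k(t)$ be the distance travelled by the particle during $[kh,(k+1)h]\cap[0,t]$. Proposition~\ref{prop:screen} shows that $|\tilde\cH(\hat z_t)-\cH(z_0)|\leq Y_t$, where $Y_t$ is the nondecreasing function
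\begin{eqnarray*}
Y_t&=&|G(z_0)|+\sum_{0<kh\leq t}|\Delta_c(\hat z_{kh-})|+\int_0^t|\nabla a(q)\cdot\dot q|\,d\tau\\
&&{}+C\sum_{k=0}^{N-1}\eta\ell_k(t)\big(Z(z_{kh})+\eta\ell_k(t)\big).
\end{eqnarray*}
The map $z_0\mapsto\hat z_t$ is a volume-preserving bijection. A change of variables then gives, for $\phi\geq0$,
\begin{equation}\label{eq:dom}
\E\big(\one_{Y_t<1}\,\phi(\hat z_t)\big)\leq\exp(1)\int\phi\,d\tilde\Pi.
\end{equation}
The same inequality holds for the left limits $Y_{kh-}$ and $\hat z_{kh-}$.

To bound $1\wedge Y_T$ we may truncate every jump at $1$ and discard all increments that begin after $Y$ has reached $1$. Inequality (\ref{eq:dom}) applies to the remaining increments. Their $L^\lambda$ norms are estimated as follows.
\begin{enumerate}
\item The initial term contributes at most $C\lambda\sigma^2R_\lambda$, and each jump at most $C\lambda^{3/2}\sigma^3R_\lambda$, by Proposition~\ref{prop:clamped}.
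\item The velocity $\dot q$ equals $0$ or $2p$, and under $\tilde\Pi$ the momentum $p$ is Gaussian and independent of $q$. By Proposition~\ref{prop:decomp} and Minkowski's inequality, the integral contributes at most $C\sqrt\lambda\,h\sigma^2R_\lambda$ per time-step.
\item Similarly, the distance $\int_{kh}^{(k+1)h}\one_{Y_t<1}|\dot q|\,dt$ has $L^{2\lambda}$ norm at most $Ch\sqrt{\lambda d}$. By (\ref{eq:Z}), $\|\one_{Y_{kh}<1}Z(z_{kh})\|_{2\lambda}\leq C\sqrt\lambda R_{2\lambda}$. By H\"older's inequality and (\ref{eq:n}), each term of the last sum contributes at most $C\lambda\sigma^3R_{2\lambda}$.
\end{enumerate}
Adding these bounds, we find
\begin{equation}\label{eq:Y}
\|1\wedge Y_T\|_\lambda\leq C\lambda^{3/2}(\sigma^2+N\sigma^3)R_{2\lambda}\leq C\lambda^{3/2}n^3(1+T)h^2R_{2\lambda}.
\end{equation}
Finally, $|\Delta|\leq Y_T+|G(z_T)|$. On $\{Y_T<1\}$, the variable $1\wedge|G(z_T)|$ is controlled by (\ref{eq:dom}) and Proposition~\ref{prop:clamped}. This proves (\ref{eq:main}). The probability of rejection is at most $\E(1\wedge|\Delta|)$. $\Box$

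\subsection{Consistency}

A high acceptance rate is of no use unless the proposals follow the dynamics. We now show that the numerical trajectory satisfies the integral form of $\ddot q=-\nabla V(q)$, with a defect that is small uniformly in $W$. Let $P=p+\sum_jp_j$ be the total momentum. Its initial value $P_0$ is standard normal and independent of $q(0)$, as in ordinary HMC.

We label all the kicks of the leg by their times $t_i$ and weights $b_i$, and set
$$
\beta(t)=h\sum_{t_i\leq t}b_i-t.
$$
This function is $h$-periodic and $|\beta|\leq h$.

\begin{proposition}\label{prop:cons}
Assume (\ref{eq:A}), (\ref{eq:n}) and (\ref{eq:small}), and let $s=s'=0$ and $z_0\sim\Pi$. There is an event $\cG$, of probability at least $1-Cn^3(1+T)h^2R_2$, such that, for $0\leq t\leq T$,
$$
\Big\|\one_\cG\Big(q(t)-q(0)-tP_0+\int_0^t(t-\tau)\nabla V(q(\tau))\,d\tau\Big)\Big\|_2\leq C(1+T)^2nhR_2.
$$
\end{proposition}
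{\em Proof.} Take $\cG=\{Y_T<1\}$. The center of mass $\bar x=q/2+m\sum_{j=1}^nx_j$ satisfies
$$
\bar x(t)=\bar x(0)+tP_0-\int_0^t(t-\tau)\nabla W(q(\tau))\,d\tau-h\sum_{t_i\leq t}b_i(t-t_i)\nabla U(y(t_i)).
$$
By (\ref{eq:beads}) and (\ref{eq:dom}), replacing $\bar x$ and $y$ by $q$ causes an error of at most $C(1+T)^2\sigma R_2$ in $L^2$ on $\cG$. With $\phi(\tau)=(t-\tau)\nabla U(q(\tau))$, the resulting sum differs from $\int_0^t\phi$ by $-\int_0^t\beta\dot\phi$. Since $|\dot\phi|\leq|\nabla U(q)|+T|\dot q|$, another application of (\ref{eq:dom}) concludes the proof. $\Box$
\medskip

For a fixed $W$ with Lipschitz gradient, Gronwall's lemma now shows that the proposals converge in probability to those of exact HMC, as $h\to0$ with $n$ the least integer allowed by (\ref{eq:n}). The next section shows, for strongly log-concave targets, that the proposals are useful even when $W$ is too stiff for individual trajectories to be accurate.

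\section{Convergence of the Markov chain}
\label{s:mixing}

Assume now that $\nabla^2V\geq\kappa^{-1}I$, with $\kappa\geq1$. No upper bound for $\nabla^2V$ is imposed. Set $R=\sqrt\kappa+R_2$ and $N_*=\lceil\sqrt\kappa/h\rceil$. In Table~\ref{tab:alg} we draw, independently, $N$ uniformly from $\{1,\dots,N_*\}$ and $s$, $s'$ uniformly from $[0,h]$. We use the lazy version of the chain, which skips each step with probability $1/2$.

\begin{theorem}\label{th:mixing}
Assume (\ref{eq:A}), (\ref{eq:n}) and $\nabla^2V\geq\kappa^{-1}I$. Let $\lambda\geq1$ and suppose that
\begin{equation}\label{eq:step}
\lambda^2n^3\sqrt\kappa\,R\,h^2\leq c_0,
\end{equation}
where $c_0$ is a sufficiently small absolute constant. If the initial law has density at most $M$ with respect to $\pi$, then after $k$ steps of the lazy chain the total variation distance to $\pi$ is at most
$$
CM\big(e^{-ck}+e^{-\lambda/2}\big).
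$$
In particular, for $0<\varepsilon<1$ and $\lambda=2\log(CM/\varepsilon)$, suitable choices of $n$ and $h$ give a distance at most $\varepsilon$ with
$$
\mathcal{O}\big(\kappa^{3/4}R^{1/2}\,\lambda^2\log^{5/2}(\lambda R)\big)
$$
evaluations of $U$ and $\nabla U$. The implied constant is absolute.
\end{theorem}

When $R=\mathcal{O}(\sqrt d)$, the cost is $\kappa^{3/4}d^{1/4}$ up to logarithms. This is the figure quoted in the introduction; note that it also presumes $\kappa=\mathcal{O}(d)$, and that for larger $\kappa$ it has to be replaced by $\kappa$. Hypotheses on $R$ may be avoided if the mode $q_*$ of $\pi$ is known. Moving a linear term from $U$ to $W$ makes $\nabla U(q_*)=0$. Then $\E|\nabla U|^2\leq\E|q-q_*|^2\leq\kappa d$, and the cost is at most $\kappa d^{1/4}$ up to logarithms.
\medskip

\noindent{\em Proof.} Let $f$ be a bounded function with mean zero under $\pi$. In this proof $\|\cdot\|$ denotes an $L^2$ norm. Let $\mathcal{E}(f)$ be the Dirichlet form of the non-lazy chain, that is, half the mean square change of $f$ in one step at stationarity. Put $\epsilon_f=e^{-\lambda/2}\sup|f|$. We shall prove
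\begin{equation}\label{eq:weak}
\|f\|^2\leq C\big(\mathcal{E}(f)+\epsilon_f^2\big).
\end{equation}

{\em (a) A single trajectory.} Fix $s$, set $T=N_*h$, and let $z_t$ be the leg $\Psi_{N_*,s,0}$ started from $\Pi$. Note that $\sqrt\kappa\leq T\leq2\sqrt\kappa$. The proposal with parameters $(N,s,s')$ is the position $q_t$ of this trajectory at $t=Nh-s'$, and this time is uniformly distributed in $[0,T]$.

By (\ref{eq:mom}) applied to $\pi$, $R_{2\lambda}\leq C\sqrt\lambda R$. Let $\theta\in(0,1)$ be a small absolute constant, to be fixed below, and let $\cG=\{Y_T\leq\theta\}$. If $c_0$ is small in terms of $\theta$, then (\ref{eq:main}), (\ref{eq:Y}), (\ref{eq:step}) and Markov's inequality give
\begin{equation}\label{eq:good}
\mathbb{P}(\cG^c)\leq e^{-\lambda},\qquad\mathbb{P}(|\Delta|\geq1)\leq e^{-\lambda},\qquad\sqrt\kappa\,(\sigma+\sigma^2R_{2\lambda})\leq\sqrt\theta.
\end{equation}
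The second bound holds for every leg used by the chain. Set
$$
D_t=\|f(q_t)-f(q_0)\|+\epsilon_f,\qquad D^2=\frac1T\int_0^TD_t^2\,dt.
$$

Let $\varrho_t$ be the density with respect to $\tilde\Pi$ of the law of $\hat z_t$ restricted to $\cG$. At each point, either $\varrho_t=0$ or $e^{-\theta}\leq\varrho_t\leq e^\theta$. Since $\|\one_\cG f(q_t)\|\geq\|f\|-D_t$, we have
$$
\int_{\varrho_t>0}f^2\,d\tilde\Pi\geq e^{-\theta}\|\one_\cG f(q_t)\|^2\geq(1-\theta)\|f\|^2-2\|f\|D_t.
$$
It follows that
\begin{equation}\label{eq:rho}
\int f^2(\varrho_t-1)^2\,d\tilde\Pi\leq C\theta\|f\|^2+2\|f\|D_t.
\end{equation}

{\em (b) A corrected momentum.} Define $\tilde P=P+\beta(t)\nabla U(q)$. For $t>h$ the particle is free and, in the sense of distributions,
\begin{equation}\label{eq:Ptilde}
\frac{d\tilde P}{dt}=-\nabla V(q)+\beta\,\nabla^2U(q)\dot q-h\sum_ib_i\big(\nabla U(y)-\nabla U(q)\big)\delta_{t_i}.
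\end{equation}
For each $t$, regard $\tilde P$ as a function of $\hat z_t$, and decompose it under $\tilde\Pi$ as
$$
\tilde P=p+P'+\bar P(q),
$$
where $\bar P$ is the conditional mean given $q$. Given $q$, the vector $P'$ is centered, independent of $p$, and a $2$-Lipschitz function of $\zeta$. We claim that
\begin{equation}\label{eq:Pbar}
|\bar P(q)|\leq C\sigma^2r(q).
\end{equation}

By periodicity it is enough to consider $0\leq t\leq h$ and a clamped string started from $\mu_q$. Its momentum has mean zero initially. It is changed by the kicks and by the force $-(m/h^2)(x_1-q)$ of the first spring. By Proposition~\ref{prop:decomp}, both $\bar F$ and the mean force in each kick are within $C\sigma^2r(q)$ of $\nabla U(q)$. By (\ref{eq:mean}), the mean initial state is the state of rest under the constant load $-\bar F$ at the tip. The mean state at time $t$ differs from it by the linear response to the mean kicks minus that load. Hence (\ref{eq:Gamma}) shows that the mean force of the first spring stays within $C\eta r(q)$ of $\bar F$. The mean momentum of the string is thus $-\beta(t)\nabla U(q)$, up to an error $Ch(\sigma^2+\eta)r(q)$. This proves (\ref{eq:Pbar}).

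{\em (c) Test functions.} Write $\cL g={\rm tr}\,\nabla^2g-\nabla V\cdot\nabla g$. The set $\cL(C_c^\infty)$ is dense among the functions of mean zero in $L^2(\pi)$, because $\cL$ is essentially self-adjoint on $C_c^\infty$ and its kernel consists of the constants \cite{bgl}. Take $g\in C_c^\infty$ with $\|\cL g\|=1$. Integration by parts gives
$$
1=\E_\pi|\nabla^2g|^2+\E_\pi\big(\nabla g\cdot\nabla^2V\,\nabla g\big),
$$
so that $\|\nabla^2g\|\leq1$ and $\|\nabla g\|\leq\sqrt\kappa$.

Choose a smooth function $\chi$, supported in $(h,T)$, with $0\leq\chi\leq1$, $|\dot\chi|\leq C/T$ and $\int\chi\geq cT$. The total increment of $\chi(t)\,\tilde P\cdot\nabla g(q)$ along the trajectory is zero. By (\ref{eq:Ptilde}), with $\dot q=2p$, this reads
\begin{equation}\label{eq:identity}
\int_0^T\Xi_t(\hat z_t)\,dt+\int_0^T\Xi'_t(\hat z_t)\,dt+h\sum_ib_i\,\Xi''_{t_i}(\hat z_{t_i})=0,
\end{equation}
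where
\begin{eqnarray*}
\Xi_t&=&\dot\chi\,(p+P')\cdot\nabla g+\chi\big(2(p+P')\cdot\nabla^2g\,p-\nabla V\cdot\nabla g\big),\\
\Xi'_t&=&\dot\chi\,\bar P\cdot\nabla g+2\chi\,\bar P\cdot\nabla^2g\,p+2\chi\beta\,\nabla g\cdot\nabla^2U(q)\,p,\\
\Xi''_t&=&-\chi\,\big(\nabla U(y(t))-\nabla U(q)\big)\cdot\nabla g.
\end{eqnarray*}

Under $\tilde\Pi$ we have $p\sim\mathcal{N}(0,I/2)$, so the conditional mean of $\Xi_t$ given $q$ is $\chi\cL g$. By (\ref{eq:mom}), the conditional covariance of $P'$ is at most $CI$. The conditional variance of $\Xi_t$ is therefore at most $C(|\nabla g|^2/T^2+|\nabla^2g|^2)$, and $\int\Xi_t^2\,d\tilde\Pi\leq C$. We replace $f(q_0)$ by $f(q_t)$, and then $\varrho_t$ by $1$. The Cauchy--Schwarz inequality and (\ref{eq:rho}) yield
\begin{equation}\label{eq:mainterm}
\Big|\E\big(\one_\cG f(q_0)\Xi_t(\hat z_t)\big)-\chi(t)\,\E_\pi(f\cL g)\Big|\leq C\Big(D_t+\sqrt\theta\,\|f\|+\sqrt{\|f\|D_t}\Big).
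\end{equation}

Given $q$, both $\Xi'_t$ and $\Xi''_t$ have $L^2$ norm at most $C(\sigma+\sigma^2r(q))(|\nabla g|+|\nabla^2g|)$ under $\tilde\Pi$. For $\Xi'_t$ this follows from (\ref{eq:Pbar}). For $\Xi''_t=-\chi(Bu+e)\cdot\nabla g$ it follows from Proposition~\ref{prop:decomp} and from (\ref{eq:mom}) applied to $u\cdot B\nabla g$. Splitting according to whether $r(q_t)$ exceeds $3R_{2\lambda}$, we also find
$$
\|\one_\cG f(q_0)r(q_t)\|\leq CR_{2\lambda}(\|f\|+\epsilon_f).
$$
By the Cauchy--Schwarz inequality and (\ref{eq:good}), the expectations of $\one_\cG f(q_0)\Xi'_t$ and $\one_\cG f(q_0)\Xi''_t$ are then bounded in modulus by
$$
C\sqrt\kappa\,(\sigma+\sigma^2R_{2\lambda})(\|f\|+\epsilon_f)\leq C\sqrt\theta\,(\|f\|+\epsilon_f).
$$

{\em (d) Conclusion.} Multiply (\ref{eq:identity}) by $\one_\cG f(q_0)/T$ and take expectations. Use (\ref{eq:mainterm}), the last bound and $h\sum_ib_i=T$. Taking the supremum over $g$, we obtain
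$$
\|f\|\leq C\Big(D+\sqrt\theta\,\|f\|+\sqrt{\|f\|D}\Big),
$$
with $C$ independent of $\theta$. We now fix $\theta$ so that $C\sqrt\theta\leq1/2$, and deduce $\|f\|^2\leq CD^2$. Averaging over $s$ gives
$$
\|f\|^2\leq C\,\E\big(f(q^*)-f(q)\big)^2+C\epsilon_f^2.
$$
By (\ref{eq:good}), the proposal $q^*$ is accepted with probability at least $\exp(-1)$, except on an event of probability at most $e^{-\lambda}$. This proves (\ref{eq:weak}).

Let $1+f_k$ be the density of the lazy chain with respect to $\pi$ after $k$ steps. Then $|f_k|\leq M$. The lazy transition operator is self-adjoint with spectrum in $[0,1]$, and hence
$$
\|f_{k+1}\|^2\leq\|f_k\|^2-\tfrac12\mathcal{E}(f_k)\leq(1-c)\|f_k\|^2+Ce^{-\lambda}M^2.
$$
The bound in total variation follows by iteration.

To count evaluations, choose $h$ so that equality holds in (\ref{eq:step}). Since $\sqrt d$ and $\sqrt\kappa$ do not exceed $R$, condition (\ref{eq:n}) holds as soon as $\eta n^3\leq c_0\lambda^{-2}R^{-3}$. Thus we may take $n=\mathcal{O}(\log(\lambda R))$. We need $\mathcal{O}(\lambda)$ steps, and each uses $\mathcal{O}(n\sqrt\kappa/h)=\mathcal{O}(\lambda n^{5/2}\kappa^{3/4}R^{1/2})$ evaluations. $\Box$

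\section{Conclusions}
\label{s:concl}

Within HMC, the stability barrier discussed in \cite{bcs} need not apply to the expensive part of the force. Tuning the coefficients of the impulse method, without knowledge of the fast frequencies, leaves a cost proportional to $d$. Applying the slow force through an auxiliary string restores the $d^{1/4}$ scaling, up to logarithms, uniformly in the fast potential. This holds for slow potentials that satisfy (\ref{eq:A}) and have mean square force $\mathcal{O}(d)$.

The results have three limitations. They count only evaluations of the slow force, and Theorem~\ref{th:mixing} is proved for exact fast flows. They concern stationary or warm initial distributions. Finally, the constants and the powers of $n$ have not been optimized, and we have performed no numerical experiments. How many beads are needed in practice remains to be determined.

\end{document}
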